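# The growth rate of the St. Petersburg portfolio game to all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest growth rate $W_d^*$ of a constantly rebalanced portfolio made of cash and $d$ independent classical St. Petersburg games with fair commission. This rate was known up to an error $O(1/\ln d)$. We first prove explicit lower and upper bounds, valid for every $d\ge 3$, whose gap is $O(1/\ln^2 d)$. They show that the coefficient of $1/\ln d$ has no limit, and they give its oscillation as an explicit Fourier series. We then expand $W_d^*$ to all orders, both on the logarithmic scale and in powers of $1/d$, with periodic coefficients and with a remainder bound that is uniform in the number of terms. The expansion diverges, but a suitable truncation has error $O(\exp(-cd/\ln^2 d))$ for some $c>0$.

## 1 Log-optimal portfolio

An investor divides her capital among $d$ risky instruments and cash, and restores the same proportions before every round. The proportions form a vector $\mathbf b$ with $d+1$ nonnegative components adding up to one. Suppose that the return vectors of the rounds are independent copies of $\mathbf Y=(Y_1,\dots,Y_d,1)$. In each round the capital is multiplied by a copy of $\langle\mathbf b,\mathbf Y\rangle$. By the strong law of large numbers its exponential growth rate is $\mathbb E\{\log_2\langle\mathbf b,\mathbf Y\rangle\}$, whenever this expectation exists. The best rate,

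$$W_d^*=\max_{\mathbf b}\mathbb E\{\log_2\langle\mathbf b,\mathbf Y\rangle\},$$

is that of the log-optimal portfolio (cf. Kelly [8] and Breiman [1]).

We compute such expectations from Laplace transforms. If $Z>0$ and $\mathbb E|\ln Z|<\infty$, then

$$\mathbb E\{\ln Z\}=\int_0^\infty\left(e^{-u}-\mathbb E\{e^{-uZ}\}\right)\frac{du}{u}. \tag{1}$$

For constant $Z$ this is Frullani's integral, whose integrand does not change sign, so Fubini's theorem gives the general case. The use of (1) for sums of i.i.d. variables is well known (cf. Merhav and Sason [10]).

Throughout, $\gamma$ is Euler's constant, $H_n=1+1/2+\dots+1/n$, and $G_j$ is a gamma variable with density $u^{j-1}e^{-u}/(j-1)!$. Thus $\mathbb E\{\ln G_j\}=H_{j-1}-\gamma$, with $H_0=0$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

## 2 St. Petersburg portfolio game

### 2.1 Repeated game and portfolio game

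Let $X,X_1,X_2,\dots$ be i.i.d. with $\mathbb P\{X=2^k\}=2^{-k}$ for $k\ge1$, and put $S_d=X_1+\dots+X_d$. Then $S_d/(d\log_2d)\to1$ in probability (cf. Feller [4]). The variables $S_d/d-\log_2d$ converge in distribution only along subsequences (cf. Martin-Löf [9], and Csörgő and Dodunekova [3]). Their distribution functions have merging asymptotic expansions (cf. Csörgő [2] and Pap [11]).

In the portfolio game of Györfi and Kevei [6] the returns are $Y_i=X_i/4$. The commission of $3/4$ is fair, in the sense that a single component has growth rate zero. By Proposition 2 of [6], for $d\ge3$ the log-optimal portfolio is $(1/d,\dots,1/d,0)$, so

$$W_d^*=\mathbb E\left\{\log_2\frac{S_d}{4d}\right\},\qquad d\ge3. \tag{2}$$

This is the only result on the game that our proofs use. The main theorem of [6], whose lower bound is proved for large $d$, is

$$-\frac{0.8}{\ln2\,\log_2d}\le W_d^*-\log_2\log_2d+2\le\frac{\log_2\log_2d+4}{\ln2\,\log_2d}. \tag{3}$$

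The same authors [7] later identified the next term:

$$W_d^*=\log_2\log_2d-2+\frac{\log_2\log_2d}{\ln2\,\log_2d}+O\left(\frac1{\ln d}\right). \tag{4}$$

We know of no sharper estimate. In Section 2.3 we replace (3) by much closer bounds and determine the leading part of the error in (4). In Section 2.4 we give the complete expansion.

The iterated logarithms disappear after a change of scale. For $d\ge3$ let $\lambda=\lambda_d$ be the unique solution in $(2,\infty)$ of

$$\lambda-\log_2\lambda=\log_2d+\beta,\qquad \beta=\frac1{\ln2}-\frac12=0.94269\ldots,$$

and put

$$\theta_d=\log_2(d\lambda)=\lambda-\beta.$$

Since $\log_23+\beta>2$, we have $\lambda>4$. Iterating the equation gives

$$\lambda=\log_2d+\log_2\log_2d+\beta+O\left(\frac{\ln\ln d}{\ln d}\right). \tag{5}$$

### 2.2 Laplace transform of one St. Petersburg component

Put $\phi(s)=\mathbb E\{e^{-sX}\}$ and $\tau=2\pi/\ln2$. Define an entire function $r$ and a real function $p$ of period one by

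$$r(s)=\sum_{n=1}^\infty\frac{(-1)^{n+1}s^n}{(n+1)!\,(1-2^{-n})},\qquad p(y)=\sum_{k\ne0}p_ke^{2\pi iky},\qquad p_k=-\frac{\Gamma(1-ik\tau)}{2\pi ik\,(1+ik\tau)}.$$

The identity $|\Gamma(1+ix)|^2=\pi x/\sinh\pi x$ gives $|p_1|<8.7\cdot10^{-8}$ and $|p_{k+1}/p_k|<10^{-6}$ for $k\ge1$. Hence $p$ is smooth, and

$$\sup|p|<2\cdot10^{-7},\qquad\sup|p'|<2\cdot10^{-6}. \tag{6}$$

The next proposition is a standard computation with harmonic sums (cf. Flajolet, Gourdon and Dumas [5]). The function $sA(s)$ in it is the Laplace exponent of the limit law in [9].

**Proposition 1.** *For $s>0$ we have $0\le r(s)\le s$ and*

$$\frac{1-\phi(s)}s=A(s)+r(s),\qquad\text{where}\quad A(s)=-\log_2s+\beta-\frac\gamma{\ln2}+p(\log_2s).$$

*Proof.* Let $g(x)=(1-e^{-x})/x=\int_0^1e^{-xt}\,dt$. Then

$$\frac{1-\phi(s)}s=\sum_{n\ge1}g(2^ns),\qquad r(s)=\sum_{n\le0}\bigl(1-g(2^ns)\bigr),$$

where the second identity follows from the power series of $g$. The bounds on $r$ follow from $0\le1-g(x)\le x/2$.

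Define $A$ as the first sum minus the second. Shifting the index gives $A(2s)=A(s)-1$, so the smooth function $q(y)=A(2^y)+y$ has period one. We compute its Fourier coefficients. For $|\operatorname{Re}z|<1$,

$$\mu(z):=\int_0^\infty x^zg'(x)\,dx=-\Gamma(1+z)\int_0^1t^{-z}\,dt=-\frac{\Gamma(1+z)}{1-z}.$$

Since $q'(y)=1+\sum_{n\in\mathbb Z}\frac{d}{dy}g(2^{y+n})$, the $k$-th Fourier coefficient of $q'$ is $\mu(-ik\tau)$ for $k\ne0$. That of $q$ is therefore $p_k$. Finally, integration by parts gives

$$\int_0^1q(y)\,dy=\frac12+\int_{-\infty}^\infty\left(g(2^v)-\mathbf 1_{\{v<1\}}\right)dv=\frac12-\frac{\mu'(0)}{\ln2}+\mu(0)=\beta-\frac\gamma{\ln2}.\qquad∎$$

For $u>0$ and real $\theta$ introduce

$$D(u,\theta)=\frac{\ln u+\gamma}{\ln2}-p(\log_2u-\theta).$$

By (6) this function is strictly increasing in $u$, and

$$\log_2u<D(u,\theta)<\log_2u+1. \tag{7}$$

Put $\omega(\theta)=-\mathbb E\{D(G_1,\theta)\}$. Integrating the Fourier series of $p$ term by term, we get

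$$\omega(\theta)=\sum_{k\ne0}p_k\Gamma(1+ik\tau)e^{-2\pi ik\theta}=\tau\sum_{k=1}^\infty\frac{k\tau\cos2\pi k\theta+\sin2\pi k\theta}{(1+k^2\tau^2)\sinh\pi k\tau}. \tag{8}$$

So $\omega$ is a nonconstant periodic function with mean zero. It is very small: its first harmonic has amplitude about $8.5\cdot10^{-13}$, and $\sup|\omega|<10^{-12}$.

Now fix $d\ge3$. Write $D=D(u,\theta_d)$ and

$$F(u)=\mathbb E\left\{e^{-uS_d/(d\lambda)}\right\}=\phi\left(\frac u{d\lambda}\right)^d.$$

By (1) and (2),

$$I_d:=(W_d^*-\log_2\lambda+2)\ln2=\int_0^\infty\bigl(e^{-u}-F(u)\bigr)\frac{du}u. \tag{9}$$

The scale $\lambda$ was chosen so that

$$A\left(\frac u{d\lambda}\right)=\lambda-D. \tag{10}$$

We shall use two bounds on $F$:

$$F(u)\le e^{-u+uD/\lambda},\qquad F(u+v)\le F(u)\,e^{-2v/\lambda}\quad(u,v\ge0). \tag{11}$$

The first follows from $\phi\le e^{-(1-\phi)}$, Proposition 1 and (10). The second follows from $S_d\ge2d$.

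### 2.3 Bounds for at least three St. Petersburg components

**Theorem 1.** *For every $d\ge3$,*

$$-\frac7{\lambda_d^2}\le W_d^*-\log_2\lambda_d+2-\frac{\omega(\theta_d)}{\lambda_d\ln2}\le\frac{1.1}d.$$

*Proof.* We begin with the upper bound. The variable $V=1-e^{-G_1/d}$ has density $f(v)=d\,((1-v)^+)^{d-1}$ on $(0,\infty)$, and

$$V\le G_1/d,\qquad\mathbb E\{V\}=\frac1{d+1},\qquad\mathbb E\{\ln V\}=-H_d.$$

Put $\ell=A+r$, so that $\phi(v/\lambda)=1-v\,\ell(v/\lambda)/\lambda$. The convex function $x\mapsto(x^+)^d$ lies above its tangent at $1-v$. Hence

$$\phi(v/\lambda)^d\ge\mathbb P\{V>v\}+vf(v)\left(1-\frac{\ell(v/\lambda)}\lambda\right).$$

Apply (1) to $S_d/\lambda$, and note that

$$\int_0^\infty\left(e^{-v}-\mathbb P\{V>v\}\right)\frac{dv}v=\mathbb E\{\ln G_1\}-\mathbb E\{\ln V\}=H_d-\gamma.$$

With $\kappa=H_d-\gamma-\ln d\le1/(2d)$ we obtain

$$I_d\le\kappa+\frac{\mathbb E\{\ell(V/\lambda)\}-\lambda}\lambda.$$

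We have $\mathbb E|\ln(G_1/d)-\ln V|=\kappa$, and $y\mapsto A(2^y)$ is Lipschitz with constant $1.001$ by (6). So (10) and $r(s)\le s$ imply

$$\mathbb E\{\ell(V/\lambda)\}\le\lambda+\omega(\theta_d)+\frac{1.001\,\kappa}{\ln2}+\frac1{d\lambda}.$$

Since $\lambda>4$,

$$I_d-\frac{\omega(\theta_d)}\lambda\le\frac1d\left(\frac12+\frac{1.001}{8\ln2}+\frac1{16}\right)<\frac{1.1\ln2}d,$$

which is the upper bound.

For the lower bound put $\psi(x)=e^x-1-x$. The function $\psi(x)/x^2=\int_0^1(1-t)e^{tx}\,dt$ increases on the real line. Define $u_0$ by $D(u_0,\theta_d)=\lambda/2$. We claim that for all $u>0$

$$F(u)-e^{-u}\le e^{-u}\frac{uD}\lambda+\frac{4D^2}{\lambda^2}e^{-u}\psi(u/2)+\left(F(u)-e^{-u/2}\right)\mathbf 1_{\{u>u_0\}}. \tag{12}$$

If $u\le u_0$, then $\psi(uD/\lambda)\le(2D/\lambda)^2\psi(u/2)$, and (12) follows from (11). If $u>u_0$, it follows from $2D/\lambda>1$ and the identity $e^{-u/2}-e^{-u}=e^{-u}(u/2+\psi(u/2))$. Integrating (12), we get

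$$-I_d\le-\frac{\omega(\theta_d)}\lambda+\frac4{\lambda^2}\int D^2\,d\nu+T, \tag{13}$$

where

$$\nu(du)=e^{-u}\psi(u/2)\frac{du}u,\qquad T=\int_{u_0}^\infty\left(F(u)-e^{-u/2}\right)\frac{du}u.$$

For $z$ near zero,

$$\int e^{z(\ln u+\gamma)}\,\nu(du)=e^{\gamma z}\,\Gamma(1+z)\left(\frac{2^z-1}z-\frac12\right).$$

Since $e^{\gamma z}\Gamma(1+z)=1+\pi^2z^2/12+O(z^3)$, the total mass of $\nu$ is $\ln2-1/2$, and

$$\int\left(\frac{\ln u+\gamma}{\ln2}\right)^2\nu(du)=\frac1{\ln^22}\left(\frac{\pi^2}6\left(\ln2-\frac12\right)+\frac{\ln^32}3\right)=0.8923\ldots$$

By (6) and Minkowski's inequality, $\int D^2\,d\nu<0.893$.

It remains to bound $T$. By (11), $F(u_0+v)\le e^{-u_0/2-2v/\lambda}$. As $\lambda>4$, this gives

$$T\le\frac{e^{-u_0/2}}{u_0}\int_0^\infty\left(e^{-2v/\lambda}-e^{-v/2}\right)dv=\frac{(\lambda-4)\,e^{-u_0/2}}{2u_0}.$$

From (6) and $e^{-\gamma}=0.5614\ldots$ we have $u_0\ge0.56\cdot2^{\lambda/2}$. Therefore

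$$\frac{\lambda^2}{u_0}\le\frac1{0.56}\left(\frac4{e\ln2}\right)^2<8.05.$$

With $x=\lambda-4$ we also have $u_0/2\ge1.12\cdot2^{x/2}\ge1.12+0.388x$, so

$$xe^{-u_0/2}\le\frac{e^{-1.12}}{0.388\,e}<0.31.$$

Thus $T<1.25/\lambda^2$. Since $4\cdot0.893+1.25<7\ln2$, the lower bound follows from (13). ∎

The table compares the two pairs of bounds on $W_d^*$, rounded outwards.

| $d$ | $2^3$ | $2^5$ | $2^{10}$ | $2^{20}$ |
|---|---|---|---|---|
| $\lambda_d$ | 6.683 | 9.134 | 14.833 | 25.622 |
| Formula (3) | [−0.80, 2.28] | [0.09, 2.15] | [1.20, 2.38] | [2.26, 2.93] |
| Theorem 1 | [0.58, 0.88] | [1.10, 1.23] | [1.85, 1.90] | [2.66, 2.68] |

**Corollary 1.** *As $d\to\infty$,*

$$W_d^*=\log_2\log_2d-2+\frac{\log_2\log_2d+\beta+\omega\bigl(\log_2(d\log_2d)\bigr)}{\ln2\,\log_2d}+O\left(\frac{(\ln\ln d)^2}{\ln^2d}\right).$$

*In particular, the error term of (4), multiplied by $\ln d$, does not converge. Its limit points form the nondegenerate interval $[\beta+\min\omega,\ \beta+\max\omega]$.*

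*Proof.* Substitute (5) into Theorem 1, expand $\log_2\lambda$, and use the Lipschitz continuity of $\omega$. The sequence $\log_2(d\log_2d)$ tends to infinity while its increments tend to zero, so every point is a limit point of it modulo one. The interval is nondegenerate by (8). ∎

### 2.4 Complete expansion for many St. Petersburg components

We now treat $\varepsilon=1/d$ and $t=1/\lambda$ as independent complex variables. Let

$$J(z)=-\frac{\ln(1-z)}z=\sum_{n\ge0}\frac{z^n}{n+1},\qquad Q=1-ty+t\,r(\varepsilon tu).$$

Define $P_{m,j}$ by the Taylor expansion at $\varepsilon=t=0$ of

$$\Phi(\varepsilon,t)=\exp\{-uQJ(\varepsilon uQ)\}=e^{-u}\sum_{m,j\ge0}P_{m,j}(u,y)\,\varepsilon^mt^j. \tag{14}$$

The $P_{m,j}$ are polynomials in $u$ and $y$ with rational coefficients. We have $P_{0,0}=1$, and all the others are divisible by $u$. Put $a_{0,0}=0$, and otherwise

$$a_{m,j}(\theta)=-\int_0^\infty e^{-u}P_{m,j}\bigl(u,D(u,\theta)\bigr)\frac{du}u.$$

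These are smooth functions of period one, and they do not depend on $d$. For example, $P_{1,0}=-u^2/2$ and $P_{0,j}=(uy)^j/j!$, so

$$a_{1,0}=\frac12,\qquad a_{0,j}(\theta)=-\frac1j\,\mathbb E\{D(G_j,\theta)^j\}\quad(j\ge1). \tag{15}$$

Thus $a_{0,1}=\omega$. Since $\mathbb E\{(\ln G_2+\gamma)^2\}=\pi^2/6$, the bound (6) shows that $a_{0,2}$ stays within $10^{-6}$ of $-\pi^2/(12\ln^22)$.

For integers $M,N\ge1$ define the remainder $R_{M,N}(d)$ by

$$W_d^*=\log_2\lambda_d-2+\frac1{\ln2}\left(\sum_{m=0}^{M-1}\sum_{j=0}^{N-1}\frac{a_{m,j}(\theta_d)}{d^m\lambda_d^j}+R_{M,N}(d)\right).$$

**Theorem 2.** *There are absolute constants $C,c>0$ with the following properties.*

*(i) For all $d\ge3$ and $M,N\ge1$ we have $|R_{M,N}(d)|\le C(\delta_1+\delta_2+\delta_1\delta_2)$, where*

$$\delta_1=\left(\frac{CM\ln^2(M+1)}d\right)^M,\qquad\delta_2=\left(\frac{\log_2N+C}{\lambda_d}\right)^N.$$

*(ii) Let $d\to\infty$. If $M$ is fixed and $N=\lceil\lambda_d\rceil$, then $R_{M,N}(d)=O(d^{-M})$. If $M=\lfloor cd/\ln^2d\rfloor$ and $N=d$, then*

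$$R_{M,N}(d)=O\left(e^{-cd/\ln^2d}\right).$$

*(iii) For all $j\ge2$ and all real $\theta$,*

$$\frac{(\log_2j)^j}j\le-a_{0,j}(\theta)\le C(\log_2j+C)^j.$$

*In particular, for every $d\ge 3$ the terms of the infinite expansion are unbounded.*

*Proof.* We apply Cauchy's inequalities to (14) on a polydisc that depends on $u$, and then integrate in $u$. Fix $u>0$, take $y=D=D(u,\theta)$, and put

$$L=L(u)=\log_2(1+u)+8,\qquad B(u)=C\sqrt u\,e^{-2u/L}.$$

First we show that, for every real $\theta$, the function $\Phi$ is analytic in a neighborhood of the polydisc

$$|\varepsilon|\le\frac1{(1+u)L},\qquad|t|\le\frac1L, \tag{16}$$

and that on this polydisc

$$|\Phi(\varepsilon,t)-e^{-u}|\le B(u). \tag{17}$$

The power series give $|r(z)|\le2|z|$ for $|z|\le1$, and $|J(z)-1|\le|z|$ for $|z|\le1/2$. In particular $|r(\varepsilon tu)|\le1$ on (16).

Let $u\ge1$. By (7), $0<D\le L-7$, so $|Q-1|\le1-6/L$. Hence $\operatorname{Re}Q\ge6/L$, $|Q|\le2$ and $|\varepsilon uQ|\le2/L\le1/4$. Consequently

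$$\operatorname{Re}\bigl(QJ(\varepsilon uQ)\bigr)\ge\frac6L-\frac4L=\frac2L,$$

and $|\Phi|\le e^{-2u/L}$.

Let $u<1$. By (7),

$$|uQ|\le u+\frac{u\,(|\log_2u|+2)}8\le2\sqrt u.$$

So again $|\varepsilon uQ|\le1/4$, and $|\Phi-1|\le C\sqrt u$. Analyticity and (17) follow in both cases.

Now take $\theta=\theta_d$. The point $(1/d,1/\lambda)$ need not lie in (16), but the same bound holds for $F$:

$$|F(u)-e^{-u}|\le B(u)\qquad\text{for all }u>0. \tag{18}$$

Indeed, put $s=u/(d\lambda)$. For $u<1$,

$$0\le1-F(u)\le d\,(1-\phi(s))=\frac{u\,(\lambda-D+r(s))}\lambda\le C\sqrt u.$$

For $u\ge1$, the two bounds in (11) give

$$-\frac{\ln F(u)}u\ge\max\left\{1-\frac D\lambda,\ \frac2\lambda\right\}\ge\frac2{2+D}\left(1-\frac D\lambda\right)+\frac D{2+D}\cdot\frac2\lambda=\frac2{2+D}\ge\frac2L.$$

This proves (18).

Next we estimate the pointwise remainder

$$\rho(u)=F(u)-e^{-u}\sum_{m<M}\sum_{j<N}\frac{P_{m,j}(u,D)}{d^m\lambda^j}.$$

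By (9), $R_{M,N}(d)=-\int_0^\infty\rho(u)\,du/u$. Introduce

$$\xi=\frac{2(1+u)L}d,\qquad\eta=\frac{L+1}\lambda.$$

For $(m,j)\ne(0,0)$, Cauchy's inequalities and (17) give

$$e^{-u}|P_{m,j}(u,D)|\le B(u)\,\bigl((1+u)L\bigr)^mL^j. \tag{19}$$

Equivalently,

$$\frac{e^{-u}|P_{m,j}(u,D)|}{d^m\lambda^j}\le B(u)\,w_{m,j}\,\xi^m\eta^j,\qquad w_{m,j}=2^{-m}\left(\frac L{L+1}\right)^j,$$

and the weights $w_{m,j}$, $m,j\ge0$, add up to $2(L+1)$.

Suppose that $\xi\le1$ and $\eta\le1$. Then $(\varepsilon,t)=(1/d,1/\lambda)$ is an interior point of (16). At this point $\varepsilon uQ=1-\phi(s)$ by Proposition 1 and (10), so $\Phi=\phi(s)^d=F(u)$. Thus $\rho(u)$ is the sum of the terms of (14) with $m\ge M$ or $j\ge N$, and

$$|\rho(u)|\le2(L+1)B(u)\left(\xi^M+\eta^N\right).$$

Suppose instead that $\max\{\xi,\eta\}>1$. Using (18) and bounding each retained term separately, we get

$$|\rho(u)|\le B(u)+2(L+1)B(u)\max\{1,\xi^M\}\max\{1,\eta^N\}.$$

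In both cases, therefore,

$$|\rho(u)|\le3(L+1)B(u)\left(\xi^M+\eta^N+\xi^M\eta^N\right). \tag{20}$$

To integrate (20) we need two inequalities, valid for all $u>0$ and $n\ge1$:

$$(1+u)L\,e^{-u/(nL)}\le Cn\ln^2(n+1), \tag{21}$$

$$(L+1)\,e^{-u/(nL)}\le\log_2n+C. \tag{22}$$

Put $v=u/n$, $h=\log_2(1+v)$ and $K=L(n)$. Since $1+nv\le(1+n)(1+v)$, we have $L\le K+h$.

For (21), let $x=v/L$. Then $h\le\log_2(1+x)+\log_2L\le2x+L/2$, so $L\le2K+4x\le2K(1+x)$. Also $1+u\le n(1+x)L$. The left side of (21) is thus at most $4nK^2(1+x)^3e^{-x}\le CnK^2$, as required.

For (22), the inequality $\ln(1+v)\le\sqrt v$ gives $h^2\le3v$, and hence $h\le v+3$. Since $L^2/(L+v)$ increases in $L$,

$$Le^{-v/L}\le\frac{L^2}{L+v}\le\frac{(K+h)^2}{K+h+v}\le K+3.$$

The last step is equivalent to $K(v+3-h)+3h+3v-h^2\ge0$. This proves (22).

Use (21) with $n=2M$ and (22) with $n=2N$. They give

$$\xi^Me^{-u/(2L)}\le\delta_1,\qquad\eta^Ne^{-u/(2L)}\le\delta_2.$$

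So by (20),

$$|R_{M,N}(d)|\le C(\delta_1+\delta_2+\delta_1\delta_2)\int_0^\infty(L(u)+1)\,e^{-u/L(u)}\frac{du}{\sqrt u}.$$

The integral is a finite absolute constant, which proves (i).

For (ii), fix the constant $C$ of (i). If $M$ is fixed and $N=\lceil\lambda\rceil$, then $\delta_1=O(d^{-M})$. Moreover $(\log_2N+C)/\lambda\le2^{-M}$ for large $d$, so $\delta_2\le2^{-M\lambda}\le d^{-M}$.

Now take $c=1/(eC)$, $M=\lfloor cd/\ln^2d\rfloor$ and $N=d$. For large $d$ we have $2\le M+1\le d$, so $\delta_1\le e^{-M}$. By (5), $\log_2d+C\le\lambda-1$ for large $d$. Hence

$$\delta_2\le\left(1-\frac1\lambda\right)^d\le e^{-d/\lambda}=O\left(e^{-cd/\ln^2d}\right),$$

and (ii) follows.

Finally we prove (iii), for arbitrary $\theta$. By (19), and by (22) with $n=j$,

$$|a_{0,j}(\theta)|\le\int_0^\infty B(u)L(u)^j\frac{du}u\le C(\log_2j+C)^j.$$

For the lower bound put $Z=D(G_j,\theta)$. For $j\ge2$ we have $H_{j-1}-\ln j\ge1-\ln2$, so $\mathbb E\{Z\}\ge\log_2j+0.4$ by (6). Jensen's inequality gives

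$$\mathbb E\{(Z^+)^j\}\ge(\log_2j+0.4)^j\ge(\log_2j)^j+0.8.$$

On the other hand, by (7),

$$\mathbb E\{(Z^-)^j\}\le\frac1{(j-1)!}\int_0^1u^{j-1}|\log_2u|^j\,du=(j\ln2)^{-j}<0.8.$$

Therefore $\mathbb E\{Z^j\}\ge(\log_2j)^j$, and (15) completes the proof. ∎

The dependence on $N$ in (i) is sharp in the following sense. For fixed $M\ge1$ and $N\ge2$, part (i) with $N+1$ in place of $N$ shows that $\lambda_d^NR_{M,N}(d)-a_{0,N}(\theta_d)\to0$. By (iii),

$$\liminf_{d\to\infty}\lambda_d^N\,|R_{M,N}(d)|\ge\frac{(\log_2N)^N}N.$$

So $\log_2N$ in $\delta_2$ cannot be replaced by $\alpha\log_2N$ for any $\alpha<1$. The case $M=1$, $N=2$ also shows that the lower bound of Theorem 1 has the correct order: the middle expression of that theorem, multiplied by $\lambda_d^2$, lies between $-2.48$ and $-2.46$ for all large $d$.
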